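\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Regret with Last-Iterate Convergence\\ under Noisy Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether players can have optimal $O(\sqrt T)$ regret and still converge to a mixed Nash equilibrium when their feedback is random. Muthukumar, Phade and Sahai proved this impossible for a broad class of algorithms, and left open whether the conflict is inherent. We show that it is not. Gradient descent coupled to a moving average of its own iterates has $O(\sqrt T)$ regret on every sequence. In every smooth monotone game with bounded unbiased noise, its iterates approach equilibrium almost surely, at a game-independent rate of $\widetilde O(t^{-1/4})$. For bandit feedback we give a variant of Exp3 with $O(\sqrt{dT\log d})$ regret that converges almost surely to the equilibrium set of every zero-sum matrix game. Its expected duality gap is $\widetilde O(t^{-1/4})$, with a game-dependent constant, whenever the equilibrium is unique.
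\end{abstract}

\section{Introduction}

Regret minimization is the standard approach to playing a repeated game against unknown opponents. Algorithms such as online gradient descent \citep{zinkevich} and Exp3 \citep{auer} lose only $O(\sqrt T)$ more than the best fixed action over $T$ rounds, whatever the opponents do, and this dependence on $T$ is optimal. When both players of a zero-sum game use such algorithms, their time-averaged strategies approach a Nash equilibrium.

A large body of work studies the stronger property of \emph{last-iterate convergence}, which asks that the strategies actually played approach equilibrium. This can fail for standard algorithms \citep{bailey}. If each player observes her exact expected losses against the opponent's mixed strategy, optimistic updates restore convergence \citep{daskalakis,wei}, and one can even have optimal regret and an optimal convergence rate together \citep{caizheng}.

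In this work we study the same question when the feedback is random. A player in a repeated game sees the opponent's realized action at best, and often only her own payoff. \citet{mps} found an obstruction in this setting. They considered $2\times2$ games with a unique, fully mixed equilibrium, and algorithms that are \emph{mean-based} (they depend only on the opponent's empirical frequencies) and monotone in those frequencies. If two such algorithms have $O(\sqrt T)$ regret, their mixed strategies cannot converge to equilibrium almost surely. The same holds for variants with optimism or adaptive step sizes. The authors suggested that optimal regret and convergence ``may inherently conflict with one another,'' and left the removal of their assumptions as an open problem.

Several algorithms are now known to converge under noise. With bandit feedback in matrix games, the last-iterate rate has been improved from $t^{-1/8}$ \citep{cai23} to $t^{-1/5}$ \citep{cai25} and then to $t^{-1/4}$ \citep{fiegel25,fiegel26}. Faster rates are possible when the opponent's actions are also observed \citep{hait,zhang26}. For noisy gradients in monotone games, \citet{abe} obtain the rate $t^{-1/7}$, and \citet{hsieh} prove convergence in unconstrained games using two separate step sizes. Most of these methods regularize the game. Regularization of strength $\lambda_t$ adds $\sum_t\lambda_t$ to the usual regret bound, and the polynomial rates use $\lambda_t$ polynomially larger than $t^{-1/2}$. Near-optimal regret is known to be compatible with convergence if the game is strongly monotone \citep{ba} or its equilibrium is unique and pure \citep{ito}. To our knowledge, no algorithm with $O(\sqrt T)$ regret was known to converge under noise even in matching pennies.

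Our main result is that there is no inherent conflict. A simple modification of online gradient descent has $O(\sqrt T)$ regret on every sequence and at every horizon. In any smooth monotone game with noisy gradients, its equilibrium gap in self-play is $\widetilde O(t^{-1/4})$ at all times $t$, with high probability and with no dependence on a condition number. In the model of \citet{mps}, it converges in \emph{every} game to which their impossibility theorem applies. We then extend the construction to bandit feedback. There we keep the regret bound of Exp3 and obtain almost sure convergence, at a polynomial rate in expectation, in all zero-sum matrix games.

The modification pulls each player toward an average of roughly her last $\sqrt t$ strategies. Moving anchors of this kind are well known \citep{zhang20,sokota}. In particular, without noise or constraints our first update is the dissipative gradient method of \citet{you} and \citet{zheng}. Related continuous-time dynamics are studied by \citet{shamma} and \citet{abdelraouf}. Our contribution is the analysis under noise, with the step sizes $\eta_t\asymp t^{-1/2}$ used for optimal regret. With these step sizes, the noise accumulated over $[t/2,t]$ is of constant order, so the iterates need not stay near any one noiseless trajectory. We compare them with a different trajectory at each of $O(\log t)$ time scales, and show that each change of scale costs only an additive error. This is in the spirit of the suffix averaging argument of \citet{shamir}, with the speed of a trajectory in place of the objective value. For bandit feedback we instead build a potential that is bounded in terms of its own rate of decrease.

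The convergence we prove is a joint property of the players. Against an opponent who is already fixed at the equilibrium of matching pennies, no rule with $O(\sqrt T)$ regret converges to its equilibrium strategy (Observation~\ref{obs:alone}). In self-play, the small deviations of each player cancel the noise that the other one accumulates.

\section{Preliminaries}

\subsection{Problem setup}

A learner chooses points $x_t$ in a compact convex set $\mathcal K$ and then receives vectors $\hat g_t$. Her regret is
\[
\Reg_T=\max_{y\in\mathcal K}\sum_{t=1}^T\hat g_t\cdot(x_t-y).
\]

In a game, each player $k\in[N]$ has a compact convex set $\X^k$ in a Euclidean space, and $\X=\prod_k\X^k$. Let $F^k(x)$ be the gradient of her loss in her own variable $x^k$, and let $F=(F^1,\dots,F^N)$. We use the inner product $\ip xy=\sum_k\pi_k\,x^k\cdot y^k$ and its norm. The weights $\pi_k>0$ need not be known to the players, and equal $1$ unless stated otherwise. The game is \emph{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\X$. We measure convergence by
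\[
\Gap(x)=\max_{y\in\X}\ip{F(x)}{x-y}.
\]
For continuous monotone $F$, the zeros of $\Gap$ form the nonempty set $\X^\star$ of Nash equilibria.

A \emph{zero-sum matrix game} is given by $A\in[0,1]^{m\times n}$. Here $\X$ is a product of two simplices and $F(x)=(Ax^2,\ \mathbf 1-A^{\mathsf T}x^1)$. In this case $\ip{F(x)-F(y)}{x-y}=0$, and $\Gap$ is the usual duality gap.

Write $\E_t$ for expectation given the history before round $t$, which determines $x_t$. We consider two feedback models.

In the \emph{noisy gradient} setting, player $k$ observes the block $\hat g_t^k$ of a vector $\hat g_t$ with $\E_t\hat g_t=F(x_t)$. We let $B\ge1$ be a common bound on $\norm{\hat g_t}$, on $\norm F$, on the Lipschitz constant of $F$ and on the diameter of $\X$. This includes the \emph{sampled action} model of \citet{mps}, where the players draw $I_t\sim x_t^1$ and $J_t\sim x_t^2$ independently and each evaluates her losses against the other's realized action.

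In the \emph{bandit} setting, a learner draws $I_t\sim x_t$ and observes only a loss $\ell_t\in[0,1]$ whose conditional mean is $g_{t,I_t}$. The vector $g_t$ has entries in $[0,1]$ and may depend on earlier rounds. Her pseudo regret is
\[
\overline\Reg_T=\max_i\ \E\sum_{t=1}^T(g_t\cdot x_t-g_{t,i}).
\]
In self-play in a matrix game, the loss $\ell_t$ has conditional mean $A_{I_tJ_t}$. The row player sees only $(I_t,\ell_t)$ and the column player sees only $(J_t,1-\ell_t)$.

\subsection{Learning with an anchor}

Both of our algorithms maintain the played strategy $x_t$ and an anchor $u_t$, with $u_1=x_1$. We write $v_t=x_t-u_t$. \emph{Anchored gradient descent} starts at any $x_1\in\mathcal K$, uses $\eta_t=1/\sqrt t$, and updates
\begin{equation}\label{eq:gd}
x_{t+1}=\Pi_{\mathcal K}\big(x_t-\eta_t(\hat g_t+v_t)\big),\qquad u_{t+1}=u_t+\eta_tv_t,
\end{equation}
where $\Pi_{\mathcal K}$ is the Euclidean projection. Note that $u_{t+1}\in\mathcal K$, since $\eta_t\le1$. If all players use \eqref{eq:gd}, the joint iterates satisfy \eqref{eq:gd} with $\mathcal K=\X$, because projection onto a product acts blockwise for any weights $\pi_k$.

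\emph{Anchored Exp3} takes an upper bound $d\ge2$ on the number of actions, starts at the uniform distribution $x_1$, and uses $\eta_t=\sqrt{\log(d)/(dt)}$. It computes
\begin{equation}\label{eq:exp3}
\begin{aligned}
\tilde g_{t,i}&=\frac{\ell_t\,\mathbf 1\{I_t=i\}}{x_{t,i}+3\eta_t},
&\qquad h_t&=\tilde g_t+v_t,\\
x'_{t,i}&\propto x_{t,i}\,e^{-\eta_th_{t,i}},
&x''_{t,i}&\propto(x'_{t,i})^{\eta_{t+1}/\eta_t},\\
x_{t+1}&=\frac{t\,x''_t+x_1}{t+1},
&u_{t+1}&=u_t+\eta_tv_t.
\end{aligned}
\end{equation}
Apart from the anchor, these steps are standard. The estimator uses implicit exploration \citep{neu}. The power $\eta_{t+1}/\eta_t$ is the stabilization step of \citet{fang}, which avoids a $\log T$ factor in the regret. The mixing step is fixed share \citep{herbster}, and it ensures that $x_{t,i}\ge1/(dt)$.

\section{Main Results}

We first bound the regret of anchored gradient descent. We then prove its convergence in monotone games, and finally turn to bandit feedback.

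\subsection{A warm-up analysis for a single player}

The anchor does not change the order of the regret.

\begin{theorem}\label{thm:regret}
Suppose that $\mathcal K$ has diameter at most $D$ and that $\norm{\hat g_t}\le G$ for all $t$. Then anchored gradient descent satisfies $\Reg_T\le(4D^2+2G^2)\sqrt T$ for every $T$ and every such sequence.
\end{theorem}

The reason is that \eqref{eq:gd} is ordinary projected gradient descent on pairs.

\begin{observation}\label{obs:lift}
Let $\omega_t=(x_t,u_t)$ and $\hat\Phi_t=(\hat g_t+v_t,-v_t)$. Then $\omega_{t+1}=\Pi_{\mathcal K\times\mathcal K}(\omega_t-\eta_t\hat\Phi_t)$, and for every $y\in\mathcal K$,
\[
\ip{\hat\Phi_t}{\omega_t-(y,y)}=\ip{\hat g_t}{x_t-y}+\norm{v_t}^2 .
\]
\end{observation}

\begin{proof}
The first claim holds because $u_t+\eta_tv_t\in\mathcal K$. The second follows from $\ip{v_t}{x_t-y}-\ip{v_t}{u_t-y}=\norm{v_t}^2$.
\end{proof}

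\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $\omega=(y,y)$. Projections are nonexpansive, so Observation~\ref{obs:lift} gives
\[
\hat g_t\cdot(x_t-y)\le\frac{\norm{\omega_t-\omega}^2-\norm{\omega_{t+1}-\omega}^2}{2\eta_t}+\frac{\eta_t}2\norm{\hat\Phi_t}^2 .
\]
We have $\norm{\omega_t-\omega}^2\le2D^2$ and $\norm{\hat\Phi_t}^2\le2G^2+3D^2$. Since $1/\eta_t$ is increasing, the first terms sum to at most $D^2\sqrt T$. The second terms sum to at most $(2G^2+3D^2)\sqrt T$.
\end{proof}

A bound of this order forces a player to react to noise. \citet{mps} prove the following for mean-based rules, and it holds for all rules. The sequence of signs is what a player of matching pennies sees against the equilibrium strategy.

\begin{observation}\label{obs:alone}
Suppose that a rule on $\mathcal K=[-1,1]$ has $\Reg_T\le c\sqrt T$ for all $T$ and all sign sequences. If the $\hat g_t$ are independent uniform signs, then $x_t$ does not converge in probability to any constant.
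\end{observation}

\begin{proof}
Suppose that $x_t\to x^\star$ in probability. Let $S_T=\sum_{t\le T}\hat g_t$ and $\Xi_T=\sum_{t\le T}\hat g_t(x_t-x^\star)$. Then $\E\Xi_T^2=o(T)$ and $\Reg_T=\Xi_T+x^\star S_T+|S_T|$. By the central limit theorem, the event $\{x^\star S_T\ge0,\ |S_T|\ge(c+1)\sqrt T\}$ has probability bounded away from zero for large $T$. On this event $\Xi_T\le-\sqrt T$, a contradiction.
\end{proof}

\subsection{General analysis for monotone games}\label{sec:general}

We now state our main result. In this subsection, and in Sections~\ref{sec:flows} and~\ref{sec:shadow}, $C$ denotes a quantity bounded by a fixed polynomial in $B$, whose value may change from line to line.

\begin{theorem}\label{thm:main}
Suppose that all players of a monotone game run anchored gradient descent with noisy gradients. For every $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T\ge1$,
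\[
\Gap(x_T)\le C\,T^{-1/4}\log(2T)\sqrt{\log(2T/\delta)} .
\]
In particular, the distance from $x_T$ to $\X^\star$ tends to zero almost surely.
\end{theorem}

This answers the question of \citet{mps}. They call a $2\times2$ game \emph{competitive} if all its equilibria are fully mixed, in which case the equilibrium is unique. They call a strategy \emph{self-agnostic} if the mixed action is a function of the opponent's past realized actions only.

\begin{corollary}\label{cor:mps}
In every competitive $2\times2$ game with sampled actions, anchored gradient descent is a self-agnostic strategy with $O(\sqrt T)$ regret against every sequence of opponent actions. If both players use it, then almost surely $\norm{x_t-x^\star}=O(t^{-1/4}\log^{3/2}t)$, where $x^\star$ is the equilibrium.
\end{corollary}

\begin{proof}
Let $x^k\in[0,1]$ be the probability that player $k$ plays action $1$. Let $\hat g_t^k$ be her loss for action $1$ minus her loss for action $0$, against the opponent's realized action. The strategy is self-agnostic by construction, and Theorem~\ref{thm:regret} bounds its regret.

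In a competitive game one player wants to match the other and one wants to mismatch. With $x^\star=(p^\star,q^\star)$, this means that
\[
F(x)=\big(-\lambda_1(x^2-q^\star),\ \lambda_2(x^1-p^\star)\big),\qquad\lambda_1\lambda_2>0 .
\]
With weights $\pi_k=1/|\lambda_k|$ we get $\ip{F(x)-F(y)}{x-y}=0$, so Theorem~\ref{thm:main} applies. Finally, $\Gap(x)=\max_y\ip{F(x)}{x^\star-y}$ is at least a constant times $\norm{x-x^\star}$, because $x^\star$ is interior.
\end{proof}

Thus the mean-based assumption cannot be removed from their theorem. Our strategy is not mean-based, so we do not address their narrower conjecture that monotonicity alone can be dropped.

The proof of Theorem~\ref{thm:main} uses two lemmas about the noiseless dynamics. Let $\Omega=\X\times\X$. For a pair $\omega=(x,u)$ let $v(\omega)=x-u$, and for $\omega\in\Omega$ let
\[
\Phi(\omega)=\big(F(x)+v(\omega),\,-v(\omega)\big).
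\]
The map $\Phi$ is $(B+2)$-Lipschitz and is bounded by $3B$. Monotonicity of $F$ gives
\begin{equation}\label{eq:mono}
\ip{\Phi(\omega)-\Phi(\omega')}{\omega-\omega'}\ge\norm{v(\omega-\omega')}^2 .
\end{equation}
A \emph{trajectory} is a Lipschitz curve $\zeta$ in $\Omega$ such that, for almost every $s$,
\begin{equation}\label{eq:flow}
\ip{\dot\zeta(s)+\Phi(\zeta(s))}{\zeta(s)-\omega}\le0\qquad\text{for all }\omega\in\Omega .
\end{equation}
Fix the lag $\theta=1/(6B+12)$. The first lemma says that the displacement of a trajectory over time $\theta$ never increases, and that it controls the gap.

\begin{lemma}\label{lem:flow}
Every point of $\Omega$ starts a unique trajectory. Every trajectory $\zeta=(x,u)$ on $[0,\infty)$ satisfies:
\begin{enumerate}
\item[(i)] $\norm{\dot\zeta}\le3B$ and $\dot u=v(\zeta)$ almost everywhere;
\item[(ii)] $\int_0^\infty\norm{v(\zeta(s))}^2ds\le B^2$;
\item[(iii)] $\norm{\zeta(s)-\zeta(s-\theta)}$ is nonincreasing in $s\ge\theta$;
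\item[(iv)] $\Gap(x(s))\le C\norm{\zeta(s)-\zeta(s-\theta)}$ for all $s\ge\theta$.
\end{enumerate}
\end{lemma}

To compare the iterates with trajectories, let $\tau_t=\sum_{j<t}\eta_j$, and set $\omega(s)=\omega_t=(x_t,u_t)$ for $s\in[\tau_t,\tau_{t+1})$. The second lemma bounds the error of this comparison. Over a long interval the two curves may drift far apart, but their images under $v$ remain close on average.

\begin{lemma}\label{lem:shadow}
With probability at least $1-\delta$, the following holds for all $1\le a<b$. If $\zeta$ is the trajectory with $\zeta(\tau_a)=\omega_a$, then
\[
\sup_{s\in[\tau_a,\tau_b]}\norm{\omega(s)-\zeta(s)}^2+\int_{\tau_a}^{\tau_b}\norm{v(\omega(s)-\zeta(s))}^2ds\le C\log(b/\delta)\sum_{t=a}^{b-1}\eta_t^2 .
\]
\end{lemma}

The lemmas are proved in Sections~\ref{sec:flows} and~\ref{sec:shadow}. We now combine them across time scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
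Work on the event of Lemma~\ref{lem:shadow}. Since $\Gap\le B^2$, we may assume that $T\ge36$. Put $\tau=\tau_T$ and $\epsilon^2=\log(2T/\delta)/\sqrt T$. Let $\bar r$ be the largest power of two with $\bar r+1\le\sqrt T/3$, so that $\bar r\ge\sqrt T/12$. Below, $r$ ranges over $1,2,4,\dots,\bar r$.

For each $r$, let $a$ be the largest index with $\tau_a\le\tau-r-1$, and let $\zeta^r$ be the trajectory with $\zeta^r(\tau_a)=\omega_a$. Since $\tau-\tau_{\lceil T/2\rceil}\ge\sqrt T/3$, we have $a\ge T/2$. Therefore $\sum_{t=a}^{T-1}\eta_t^2\le(r+2)\sqrt{2/T}$, and Lemma~\ref{lem:shadow} gives
\begin{equation}\label{eq:scale}
\norm{\omega_T-\zeta^r(\tau)}^2+\int_{\tau-r-1}^{\tau}\norm{v(\omega(s)-\zeta^r(s))}^2ds\le Cr\epsilon^2 .
\end{equation}

For a curve $\xi$, define the seminorm
\[
M_r(\xi)=\Big(\frac1r\int_{\tau-r}^{\tau}\norm{\xi(s)-\xi(s-\theta)}^2ds\Big)^{1/2}.
\]
We first bound it in terms of $v$ alone. Along a trajectory, the increment of $u$ over $[s-\theta,s]$ is the integral of $v$, by Lemma~\ref{lem:flow}(i). By \eqref{eq:gd}, the same holds along $\omega(\cdot)$ on the intervals in question, up to an error of $C/\sqrt T$. Moreover $x=u+v$. Hence, for both $\xi=\zeta^r$ and $\xi=\omega-\zeta^r$,
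\[
\norm{\xi(s)-\xi(s-\theta)}\le2\int_{s-\theta}^s\norm{v(\xi(s'))}\,ds'+\norm{v(\xi(s))}+\norm{v(\xi(s-\theta))}+\frac C{\sqrt T}.
\]
Squaring, integrating and using Cauchy--Schwarz, we obtain
\[
M_r(\xi)^2\le\frac Cr\int_{\tau-r-1}^\tau\norm{v(\xi(s))}^2ds+\frac CT .
\]
Together with \eqref{eq:scale} and Lemma~\ref{lem:flow}(ii), this yields
\begin{equation}\label{eq:M}
M_r(\omega-\zeta^r)\le C\epsilon\quad\text{for every }r,\qquad\text{and}\qquad M_{\bar r}(\zeta^{\bar r})\le C\epsilon .
\end{equation}
In particular, $M_{\bar r}(\omega)\le C\epsilon$.

Next we pass from scale $r\ge2$ to scale $r/2$. Any curve satisfies $M_{r/2}(\xi)\le\sqrt2M_r(\xi)$. A trajectory satisfies the stronger bound $M_{r/2}(\zeta^r)\le M_r(\zeta^r)$, by Lemma~\ref{lem:flow}(iii). Therefore
\begin{align*}
M_{r/2}(\omega)&\le M_r(\zeta^r)+\sqrt2\,M_r(\omega-\zeta^r)\\
&\le M_r(\omega)+(1+\sqrt2)\,M_r(\omega-\zeta^r)\ \le\ M_r(\omega)+C\epsilon .
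\end{align*}
Summing over the scales gives $M_1(\omega)\le C\epsilon\log T$.

Finally, by Lemma~\ref{lem:flow}(iii) and \eqref{eq:M},
\[
\norm{\zeta^1(\tau)-\zeta^1(\tau-\theta)}\le M_1(\zeta^1)\le M_1(\omega)+C\epsilon\le C\epsilon\log T .
\]
By Lemma~\ref{lem:flow}(iv), the $x$-component of $\zeta^1(\tau)$ has gap at most $C\epsilon\log T$. By \eqref{eq:scale} with $r=1$, it is within $C\epsilon$ of $x_T$. The stated bound follows because $\Gap$ is $2B^2$-Lipschitz. Since $\delta$ is arbitrary, $\Gap(x_T)\to0$ almost surely, and compactness of $\X$ gives convergence to $\X^\star$.
\end{proof}

\subsection{Bandit feedback}\label{sec:bandit}

With bandit feedback, an estimator of bounded variance would require playing bad actions at a constant rate, which costs linear regret. We therefore use anchored Exp3, which needs a different analysis.

\begin{theorem}\label{thm:bandit}
Anchored Exp3 has pseudo regret $O(\sqrt{dT\log d})$ for every $T$ and every adversary. Suppose that both players of a zero-sum matrix game $A$ run it with the same $d\ge\max\{m,n\}$. Then the distance from $x_t$ to $\X^\star$ tends to zero almost surely. Moreover, for a constant $C$ depending on $A$ and $d$,
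\[
\E\,\Gap(x_t)\le
\begin{cases}
C\,t^{-1/4}\log^{3/2}(2t)&\text{if the equilibrium is unique,}\\
C\,t^{-1/16}\log^{3/4}(2t)&\text{in every game.}
\end{cases}
\]
\end{theorem}

The first case covers almost every matrix, and the equilibrium may be mixed. Its exponent equals that of \citet{fiegel25,fiegel26}, although their bounds are uniform over games and ours is not. We do not claim that the exponents in Theorems~\ref{thm:main} and~\ref{thm:bandit} are the best possible under optimal regret.

In the analysis of self-play, the constants $C,c>0$ and those in $O(\cdot)$ may depend on $A$ and $d$. In particular, $1/t=O(\eta_t^2)$. The index $i$ ranges over the actions of both players, and $\KL$ is summed over the two players. Put $L_t=1+\log(dt)$, and define
\[
V_t=\min_{q\in\X^\star}\Big\{\KL(q\,\|\,x_t)+\tfrac12\norm{u_t-q}^2\Big\}.
\]
Let $q_t$ be the minimizer, which is unique by strict convexity. By Pinsker's inequality,
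\begin{equation}\label{eq:pinsker}
\norm{x_t-q_t}+\norm{u_t-q_t}+\norm{v_t}\le C\sqrt{V_t}.
\end{equation}
For an action $i$ of player $k$, define its advantage and the replicator field by
\[
\alpha_i(x)=x^k\cdot F^k(x)-F_i(x),\qquad R_i(x)=x_i\,\alpha_i(x).
\]
Both are Lipschitz, and $\Gap(x)$ is the sum of the two players' largest advantages. At an equilibrium $q$ we have $\alpha_i(q)\le0$ and $R(q)=0$. Finally, let
\begin{align*}
P_t&=\ip{F(x_t)}{x_t-q_t}=\ip{F(q_t)}{x_t-q_t}=-\sum_ix_{t,i}\,\alpha_i(q_t)\ \ge0,\\
\D_t&=\norm{v_t}^2+P_t+\norm{R(u_t)}^2+\Gap(u_t)^4/L_t^2 .
\end{align*}

We need three lemmas. The drift of $V_t$ contains only the first two terms of $\D_t$. The first lemma recovers the other two by adding small cross terms, as in hypocoercivity arguments \citep{villani}.

\begin{lemma}\label{lem:drift}
There are random variables $W_t$, determined before round $t$, such that $V_t/2\le W_t\le2V_t$ and
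\[
\E_tW_{t+1}\le W_t-c\,\eta_t\D_t+C\eta_t^2 .
\]
\end{lemma}

The second lemma bounds the potential in terms of its own drift. Its proof charges the mass on suboptimal actions to the pseudo regret $P_t$, as in self-bounding analyses of stochastic bandits and experts \citep{zimmert,amir}.

\begin{lemma}\label{lem:self}
In every game, $V_t^4\le CL_t^6\,\D_t$. If the equilibrium is unique, then $V_t\le CL_t^3\,\D_t$.
\end{lemma}

The third lemma gives almost sure convergence even though $\sum_t\eta_t^2=\infty$.

\begin{lemma}\label{lem:square}
For all $t$, we have $\E_tV_{t+1}^2\le V_t^2+C\eta_t^2V_t+C\eta_t^3$.
\end{lemma}

Lemmas~\ref{lem:drift} and~\ref{lem:square} are proved in Section~\ref{sec:drift}, and Lemma~\ref{lem:self} is proved after the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
The regret bound is proved in Section~\ref{sec:banditregret}. Let $(p,\gamma)=(1,3)$ if the equilibrium is unique, and $(p,\gamma)=(4,6)$ in general. By Lemmas~\ref{lem:drift} and~\ref{lem:self} and Jensen's inequality, $w_t=\E W_t$ satisfies
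\[
w_{t+1}\le w_t-c_0\,\eta_tL_t^{-\gamma}w_t^p+C_0\eta_t^2
\]
for some constants $c_0,C_0>0$. Put $\beta_t=(\eta_tL_t^\gamma)^{1/p}$. Then $\beta_t\to0$, $\beta_t\ge\eta_t^2$ and $\beta_{t+1}\ge(1-1/t)\beta_t$. Since $t\eta_t^2$ is constant, there is $t_0\ge4$ such that $\beta_t/t\le c_0\eta_t^2/4$ for all $t\ge t_0$. Choose $K\ge\max\{2,\,4C_0,\,4C_0/c_0\}$ so that $w_t\le K\beta_t$ for all $t\le t_0$.

We show by induction that this bound holds for all $t$. Let $t\ge t_0$. If $w_t\le K\beta_t/2$, then $w_{t+1}\le3K\beta_t/4\le K\beta_{t+1}$. If $K\beta_t/2<w_t\le K\beta_t$, then
\[
w_{t+1}\le K\beta_t-\big(c_0(K/2)^p-C_0\big)\eta_t^2\le K\big(\beta_t-c_0\eta_t^2/4\big)\le K\beta_{t+1}.
\]
Thus $\E V_t\le C\beta_t$. By \eqref{eq:pinsker} we have $\Gap(x_t)\le C\sqrt{V_t}$, so $\E\,\Gap(x_t)\le C\sqrt{\beta_t}$. This gives both rates.

It also follows that $\sum_t(\eta_t^2\,\E V_t+\eta_t^3)<\infty$. Recall the theorem of \citet{robbins}: a nonnegative adapted process converges almost surely if its conditional expected increments are bounded above by the terms of a nonnegative, adapted, almost surely summable series. By Lemma~\ref{lem:square}, this applies to $V_t^2$. Since $\E V_t\to0$, Fatou's lemma shows that the limit is zero. Now \eqref{eq:pinsker} completes the proof.
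\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
We omit the index $t$. If $\mathrm{val}$ is the value of the game, then
\[
\X^\star=\{y\in\X:\ A^{\mathsf T}y^1\le\mathrm{val}\cdot\mathbf1,\ Ay^2\ge\mathrm{val}\cdot\mathbf1\}.
\]
The point $u$ violates each of these inequalities by at most $\Gap(u)$. By the error bound of \citet{hoffman}, the distance to the solution set of a feasible linear system is at most a constant times the largest violation. So some $q\in\X^\star$ satisfies
\begin{equation}\label{eq:hoffman}
\norm{u-q}\le C\,\Gap(u).
\end{equation}
If $q_i\le x_i$, then $q_i\log(q_i/x_i)\le0$. Otherwise, since $x_i\ge1/(dt)$,
\[
q_i\log\frac{q_i}{x_i}=(q_i-x_i)\log\frac{q_i}{x_i}+x_i\log\frac{q_i}{x_i}\le L\,(q_i-x_i).
\]
Hence $V\le CL(\norm{x-q}+\norm{u-q})\le CL(\norm v+\Gap(u))$. Taking fourth powers proves the first claim, since $\norm v$ is bounded.

Now suppose that $q$ is the only equilibrium, and let $S$ be its support. Every matrix game has a strictly complementary equilibrium \citep{goldman}, so $\alpha_i(q)<0$ for all $i\notin S$. Consequently $\sum_{i\notin S}x_i\le CP$. Choose $\epsilon_0>0$ such that every $y\in\X$ within $2\epsilon_0$ of $q$ has $y_i\ge q_i/2$ for $i\in S$ and $\alpha_i(y)\le0$ for $i\notin S$.

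If $\norm v>\epsilon_0$ or $\norm{u-q}>\epsilon_0$, then $\D\ge c/L^2$ by \eqref{eq:hoffman}. The claim follows because $V\le CL$.

Otherwise $\Gap(u)\le2\max_{i\in S}|\alpha_i(u)|\le C\norm{R(u)}$. By \eqref{eq:hoffman}, we get $\norm{u-q}^2+\norm{x-q}^2\le C\D$. Also,
\[
\KL(q\,\|\,x)=\sum_i\Big(q_i\log\frac{q_i}{x_i}-q_i+x_i\Big)\le\sum_{i\in S}\frac{(q_i-x_i)^2}{x_i}+\sum_{i\notin S}x_i\le C\D .
\]
Thus $V\le C\D$ in this case.
\end{proof}

\section{Proofs}

\subsection{Preliminaries: Monotone flows}\label{sec:flows}

We use one classical fact. Let $\Psi$ be a continuous monotone map on a compact convex set $\Omega$. The sum of $\Psi$ and the normal cone of $\Omega$ is maximal monotone \citep[Theorem~3]{rockafellar}. Therefore every point of $\Omega$ starts a unique Lipschitz curve on $[0,\infty)$ that satisfies \eqref{eq:flow} with $\Psi$ in place of $\Phi$ \citep[Theorem~3.1]{brezis}. We apply this to $\Psi=\Phi$ and to constant maps.

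\begin{proof}[Proof of Lemma~\ref{lem:flow}]
(i) Fix $s>0$ at which \eqref{eq:flow} holds, and let $\nu=-\dot\zeta(s)-\Phi(\zeta(s))$. By \eqref{eq:flow}, the function $s'\mapsto\ip\nu{\zeta(s')}$ is maximized at $s$. Hence $\ip\nu{\dot\zeta(s)}=0$, that is,
\begin{equation}\label{eq:orth}
\norm{\dot\zeta}^2=-\ip{\Phi(\zeta)}{\dot\zeta}.
\end{equation}
This gives $\norm{\dot\zeta}\le3B$. Since $\Omega$ is a product, the second component $\nu_u=v(\zeta)-\dot u$ of $\nu$ is normal to $\X$ at $u$. Therefore $\ip{\nu_u}{x-u}\le0$, and $\ip{\nu_u}{\dot u}=0$ as before. Subtracting gives $\norm{\nu_u}^2\le0$.

(ii) Let $x^\star\in\X^\star$ and $\omega^\star=(x^\star,x^\star)$. By \eqref{eq:flow} and monotonicity,
\[
\frac d{ds}\frac12\norm{\zeta-\omega^\star}^2\le-\ip{F(x)}{x-x^\star}-\norm{v(\zeta)}^2\le-\norm{v(\zeta)}^2 .
\]
Integrate, and use $\norm{\zeta(0)-\omega^\star}^2\le2B^2$.

(iii) Given two trajectories, apply \eqref{eq:flow} to each with the other as $\omega$, and add. By \eqref{eq:mono}, the distance between them is nonincreasing. Now take the trajectories $\zeta(\cdot)$ and $\zeta(\cdot+\theta)$.

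(iv) By shifting time, we may take $s=\theta$. Put $\rho=\norm{\zeta(\theta)-\zeta(0)}$ and $\Delta=\max_{s\le\theta}\norm{\zeta(s)-\zeta(0)}$. We first show that $\Delta\le4\rho$.

Let $\chi$ be the curve that starts at $\zeta(0)$ and is driven by the constant map $\psi=\Phi(\zeta(0))$. Adding the inequalities \eqref{eq:flow} for the two curves gives, on $[0,\theta]$,
\[
\frac d{ds}\frac12\norm{\zeta-\chi}^2\le\ip{\psi-\Phi(\zeta)}{\zeta-\chi}\le(B+2)\Delta\norm{\zeta-\chi}.
\]
So $\norm{\zeta-\chi}\le\theta(B+2)\Delta=\Delta/6$ on this interval. By the analogue of \eqref{eq:orth} for $\chi$, the function $\ip\psi{\chi(s)}$ is nonincreasing. Hence, for $s\le\theta$,
\[
\frac d{ds}\frac12\norm{\chi(s)-\chi(\theta)}^2\le\ip\psi{\chi(\theta)-\chi(s)}\le0 .
\]
It follows that $\norm{\chi(s)-\chi(0)}\le2\norm{\chi(\theta)-\chi(0)}\le2\rho+\Delta/3$. Therefore $\Delta\le2\rho+\Delta/2$, as claimed.

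Now fix $y\in\X$ and integrate \eqref{eq:flow} with $\omega=(y,y)$:
\[
\int_0^\theta\ip{F(x(s))}{x(s)-y}\,ds\le\tfrac12\norm{\zeta(0)-\omega}^2-\tfrac12\norm{\zeta(\theta)-\omega}^2\le2B\rho .
\]
The integrand is $2B^2$-Lipschitz in $x(s)$, and $\norm{x(s)-x(\theta)}\le5\rho$. Thus $\ip{F(x(\theta))}{x(\theta)-y}\le(2B/\theta+10B^2)\rho$. Maximizing over $y$ completes the proof.
\end{proof}

\subsection{Comparing the iterates with trajectories}\label{sec:shadow}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Fix $a<b$. Let $\zeta_t=\zeta(\tau_t)$ and $e_t=\omega_t-\zeta_t$, so that $e_a=0$ and $e_t$ is determined before round $t$. By Observation~\ref{obs:lift} and Lemma~\ref{lem:flow}(i),
\begin{align*}
\norm{e_{t+1}}^2&\le\norm{\omega_t-\eta_t\hat\Phi_t-\zeta_{t+1}}^2\\
&\le\norm{e_t}^2-2\eta_t\ip{\hat\Phi_t}{e_t}-2\ip{\zeta_{t+1}-\zeta_t}{e_t}+C\eta_t^2 .
\end{align*}
For $s\in[\tau_t,\tau_{t+1}]$ we have $\norm{\zeta(s)-\zeta_t}\le3B\eta_t$. So \eqref{eq:flow} with $\omega=\omega_t$ implies
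\[
-\ip{\dot\zeta(s)}{e_t}\le\ip{\Phi(\zeta_t)}{e_t}+C\eta_t .
\]
Integrating over $s$ and using \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:err}
\norm{e_{t+1}}^2\le\norm{e_t}^2-2\eta_t\norm{v(e_t)}^2+\mu_t+C_1\eta_t^2,
\end{equation}
where $\mu_t=-2\eta_t\ip{\hat\Phi_t-\Phi(\omega_t)}{e_t}$ and $C_1$ is polynomial in $B$. Note that $\E_t\mu_t=0$ and $|\mu_t|\le4B\eta_t\norm{e_t}$.

Put $Q=\sum_{t=a}^{b-1}\eta_t^2$, $\Lambda=3\log(b/\delta)\ge1$ and $\rho=(128B^2+2C_1)Q\Lambda$. Apply the maximal Azuma--Hoeffding inequality to the martingale differences $\mu_t\mathbf 1\{\norm{e_t}^2\le\rho\}$, for $a\le t<b$. All their partial sums are at most $\rho/2$, except with probability
\[
\exp\Big(-\frac{\rho}{128B^2Q}\Big)\le e^{-\Lambda}\le\frac\delta{b^3}.
\]
Suppose that this exception does not occur. Since $C_1Q\le\rho/2$, induction on $t$ using \eqref{eq:err} shows that all the indicators equal one, and that
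\[
\norm{e_t}^2+2\sum_{j=a}^{t-1}\eta_j\norm{v(e_j)}^2\le\rho\qquad\text{for }a\le t\le b .
\]
For $s\in[\tau_t,\tau_{t+1})$, the vector $\omega(s)-\zeta(s)$ is within $3B\eta_t$ of $e_t$. So the left-hand side in the lemma is at most $C(\rho+Q)$. A union bound over all pairs $a<b$ costs at most $\sum_{b\ge2}\delta/b^2\le\delta$.
\end{proof}

\subsection{Regret of anchored Exp3}\label{sec:banditregret}

In this subsection all vectors belong to a single player, and all constants are absolute. For a distribution $q$, define
\[
Z_t=\sum_ix_{t,i}h_{t,i}^2,\qquad b_t(q)=\sum_i\frac{g_{t,i}\,q_i}{x_{t,i}+3\eta_t}\ \ge0 .
\]
Since $Z_t\le2+2/(x_{t,I_t}+3\eta_t)$, we have
\begin{equation}\label{eq:Z}
\E_tZ_t\le3d,\qquad\E_tZ_t^2\le8+3d/\eta_t .
\end{equation}
Also $\E_t\tilde g_{t,i}=g_{t,i}-3\eta_tg_{t,i}/(x_{t,i}+3\eta_t)$, and so
\begin{equation}\label{eq:bias}
\E_t[\tilde g_t]\cdot(q-x_t)\le g_t\cdot(q-x_t)+3d\eta_t-3\eta_tb_t(q).
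\end{equation}
The anchor satisfies the identity
\begin{equation}\label{eq:anchor}
\tfrac12\norm{u_{t+1}-q}^2=\tfrac12\norm{u_t-q}^2+\eta_tv_t\cdot(x_t-q)-\big(\eta_t-\tfrac12\eta_t^2\big)\norm{v_t}^2 .
\end{equation}

\begin{lemma}\label{lem:step}
For every distribution $q$,
\[
\KL(q\,\|\,x_{t+1})\le\frac{\eta_{t+1}}{\eta_t}\Big(\KL(q\,\|\,x_t)+\eta_th_t\cdot(q-x_t)+\eta_t^2Z_t\Big)+\frac{2\log d}t .
\]
The inequality also holds without the factor $\eta_{t+1}/\eta_t$.
\end{lemma}

\begin{proof}
We have $\eta_th_{t,i}\ge-1$, and $e^{-z}\le1-z+z^2$ for $z\ge-1$. Therefore
\begin{align*}
0\le\KL(q\,\|\,x'_t)&=\KL(q\,\|\,x_t)+\eta_th_t\cdot q+\log\sum_ix_{t,i}e^{-\eta_th_{t,i}}\\
&\le\KL(q\,\|\,x_t)+\eta_th_t\cdot(q-x_t)+\eta_t^2Z_t .
\end{align*}
Let $\sigma=\eta_{t+1}/\eta_t$, so that $0\le1-\sigma\le1/t$. H\"older's inequality gives $\sum_i(x'_{t,i})^\sigma x_{1,i}^{1-\sigma}\le1$, and hence
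\[
\KL(q\,\|\,x''_t)\le\sigma\KL(q\,\|\,x'_t)+(1-\sigma)\KL(q\,\|\,x_1).
\]
By convexity, $\KL(q\,\|\,x_{t+1})\le\KL(q\,\|\,x''_t)+\KL(q\,\|\,x_1)/t$. It remains to use $\KL(q\,\|\,x_1)\le\log d$. The factor $\sigma\le1$ can be dropped because it multiplies a nonnegative quantity.
\end{proof}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:bandit}]
Fix $q$. Divide the bound of Lemma~\ref{lem:step} by $\eta_{t+1}$, sum over $t$, and use \eqref{eq:Z}:
\[
\E\sum_{t=1}^Th_t\cdot(x_t-q)\le\frac{\log d}{\eta_1}+3d\sum_{t=1}^T\eta_t+\sum_{t=1}^T\frac{2\log d}{t\,\eta_{t+1}}=O\big(\sqrt{dT\log d}\big).
\]
Dividing \eqref{eq:anchor} by $\eta_t$ and summing gives $\sum_{t\le T}v_t\cdot(q-x_t)\le1/\eta_T$, since $\norm{u_t-q}^2\le2$. As $\tilde g_t=h_t-v_t$, the two bounds add up to $\E\sum_{t\le T}\tilde g_t\cdot(x_t-q)\le O(\sqrt{dT\log d})$. By \eqref{eq:bias}, replacing $\tilde g_t$ with $g_t$ costs at most $3d\sum_{t\le T}\eta_t$, which is of the same order.
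\end{proof}

\subsection{Drift bounds in self-play}\label{sec:drift}

We return to the notation and constants of Section~\ref{sec:bandit}. Here $g_t=F(x_t)$, and $Z_t$ and $b_t=b_t(q_t)$ are summed over the two players. We abbreviate $\eta=\eta_t$. Use $q_t$ as a candidate in the definition of $V_{t+1}$, and add Lemma~\ref{lem:step} to \eqref{eq:anchor}. This gives
\begin{equation}\label{eq:V}
V_{t+1}\le V_t-\eta\norm{v_t}^2+X_t,\qquad X_t=\eta\ip{\tilde g_t}{q_t-x_t}+\eta^2(Z_t+C).
\end{equation}
By \eqref{eq:Z} and \eqref{eq:bias},
\begin{equation}\label{eq:X}
\E_tX_t\le-\eta P_t-3\eta^2b_t+C\eta^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $a_{t,i}=\max\{\alpha_i(u_t),0\}\in[0,1]$, and define the two cross terms
\[
U_t=\sum_ia_{t,i}^3\log\frac1{x_{t,i}},\qquad Y_t=-\ip{R(u_t)}{v_t}.
\]
Since $\alpha_i(q_t)\le0$ and $R(q_t)=0$, both $a_{t,i}$ and $\norm{R(u_t)}$ are at most $C\norm{u_t-q_t}$. So \eqref{eq:pinsker} gives
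\begin{equation}\label{eq:small}
0\le U_t/L_t^2\le CV_t,\qquad|Y_t|\le CV_t .
\end{equation}

\emph{The drift of $U_t$.} Apply Lemma~\ref{lem:step}, \eqref{eq:Z} and \eqref{eq:bias} with $q$ the point mass on action $i$. Using $|\alpha_i(x_t)-\alpha_i(u_t)|\le C\norm{v_t}$, we get
\[
\E_t\log\frac1{x_{t+1,i}}\le\log\frac1{x_{t,i}}-\eta\,\alpha_i(u_t)+C\eta\norm{v_t}+C\eta^2 .
\]
Since $u_{t+1}-u_t=\eta v_t$, we also have $a_{t+1,i}^3\le a_{t,i}^3+C\eta\,a_{t,i}^2\norm{v_t}+C\eta^2$. Put $\Gamma_t=\sum_ia_{t,i}^4$, and note that $\Gamma_t\ge\Gap(u_t)^4/16$. We combine the last two estimates using $a_{t,i}^3\alpha_i(u_t)=a_{t,i}^4$, $\sum_ia_{t,i}^2\le C\sqrt{\Gamma_t}$ and $0\le\log(1/x_{t+1,i})\le L_t$. This yields
\begin{equation}\label{eq:U}
\begin{aligned}
\E_tU_{t+1}&\le U_t-\eta\Gamma_t+CL_t\,\eta\sqrt{\Gamma_t}\,\norm{v_t}+CL_t\eta^2\\
&\le U_t-\tfrac12\eta\Gamma_t+CL_t^2\,\eta\norm{v_t}^2+CL_t\eta^2 .
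\end{aligned}
\end{equation}

\emph{The drift of $Y_t$.} Consider the update of one player. We have $|\eta h_{t,i}|\le2$ and $\sum_ix_{t,i}|h_{t,i}|\le2$. So the normalizer of $x'_t$ is $1+O(\eta)$ and is at least $e^{-2}$. A Taylor expansion gives
\[
x'_{t,i}=x_{t,i}-\eta\,x_{t,i}(h_{t,i}-x_t\cdot h_t)+O\big(\eta^2(1+Z_t)\big).
\]
For $\sigma=\eta_{t+1}/\eta_t\ge1/2$ and $z\in(0,1]$, we have $0\le z^\sigma-z\le(1-\sigma)z^\sigma\log(1/z)\le1/t$. Hence $x''_t$ is within $O(1/t)=O(\eta^2)$ of $x'_t$, and so is $x_{t+1}$. Moreover, $x_{t,i}\,|\E_t\tilde g_{t,i}-g_{t,i}|\le3\eta$. For the two players together, these estimates give
\[
\E_tx_{t+1}=x_t+\eta R(x_t)+O(\eta\norm{v_t}+\eta^2).
\]
Since $R$ is Lipschitz, it follows that
\[
\E_tv_{t+1}=v_t+\eta R(u_t)+O(\eta\norm{v_t}+\eta^2).
\]
The anchor $u_{t+1}$ is determined before round $t$, and $R(u_{t+1})=R(u_t)+O(\eta\norm{v_t})$. Therefore
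\begin{equation}\label{eq:Y}
\begin{aligned}
\E_tY_{t+1}&\le Y_t-\eta\norm{R(u_t)}^2+C\eta\norm{v_t}\big(\norm{R(u_t)}+\norm{v_t}\big)+C\eta^2\\
&\le Y_t-\tfrac12\eta\norm{R(u_t)}^2+C\eta\norm{v_t}^2+C\eta^2 .
\end{aligned}
\end{equation}

\emph{Combining the terms.} Set $W_t=V_t+\kappa\,(Y_t+U_t/L_t^2)$. Since $U_{t+1}\ge0$ and $L_{t+1}\ge L_t$, the bounds \eqref{eq:V}, \eqref{eq:X}, \eqref{eq:U} and \eqref{eq:Y} give
\[
\E_tW_{t+1}\le W_t-\eta\Big((1-C\kappa)\norm{v_t}^2+P_t+\frac\kappa2\norm{R(u_t)}^2+\frac{\kappa\,\Gap(u_t)^4}{32L_t^2}\Big)+C\eta^2 .
\]
For a small enough constant $\kappa>0$, this is the claimed drift bound, and \eqref{eq:small} gives $V_t/2\le W_t\le2V_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
For $q\ge0$ and $x>0$, Taylor's theorem gives $q\log(q/x)-q+x\ge(q-x)^2/(2\max\{q,x\})$. Hence, for every $i$,
\[
(q_{t,i}-x_{t,i})^2\le2V_t\,(q_{t,i}+x_{t,i}).
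\]
Split $X_t$ into three terms: the inner product of each player, and $\eta^2(Z_t+C)$. The square of an observed loss is at most the loss itself. Together with \eqref{eq:Z}, this gives
\[
\E_tX_t^2\le3\eta^2\sum_i\frac{g_{t,i}(q_{t,i}-x_{t,i})^2}{x_{t,i}+3\eta}+C\eta^3\le6\eta^2V_t\,(b_t+2d)+C\eta^3 .
\]
By \eqref{eq:X}, we have $2V_t\,\E_tX_t\le-6\eta^2V_tb_t+C\eta^2V_t$. Finally, \eqref{eq:V} gives $0\le V_{t+1}\le V_t+X_t$. When we square and take expectations, the terms containing $b_t$ cancel, and we obtain
\[
\E_tV_{t+1}^2\le V_t^2+2V_t\,\E_tX_t+\E_tX_t^2\le V_t^2+C\eta^2V_t+C\eta^3 .\qedhere
\]
\end{proof}

\end{document}
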